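# A Silverman–Toeplitz Theorem for Stable Mean-value Methods and Minimum-norm Solutions to Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study subgradient extragradient methods in Hilbert spaces in which each step starts from a prescribed linear combination of all earlier iterates. The coefficient matrix has nonzero diagonal. It may be any nonnegative triangular matrix with row sums at most one, and inertial terms of bounded depth are allowed under a stability condition. The operators are Lipschitz continuous and either monotone, or pseudomonotone with weakly lower semicontinuous norm. Within this class of matrices we give a necessary and sufficient condition for strong convergence on all solvable problems. Every method that satisfies it converges to the projection of an explicit anchor onto the solution set. Convergence to the minimum-norm solution is equivalent to two scalar conditions. No method of the class converges both strongly on all monotone problems and linearly on all strongly monotone ones. As an application, a regular Hausdorff mean with mixing probability $\nu$ gives strong convergence exactly when $\int\log(1/t)\,d\nu(t)=\infty$.

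**Keywords** Subgradient extragradient method · Mean-value iteration · Pseudomonotone operator · Minimum-norm solution · Strong convergence

**Mathematics Subject Classification** 47H09 · 47J20 · 65K15 · 40C05

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $F:H\to H$ be Lipschitz continuous. The variational inequality $VI(C,F)$ asks for a point $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

We write $S=Sol(C,F)$ for the set of such points.

Many methods for (1) are built on the subgradient extragradient step of Censor et al. (2011), a variant of the method of Korpelevich (1976):

$$\begin{cases}q_n=P_C(u_n-\tau_nFu_n),\\ T_n=\{x\in H:\langle u_n-\tau_nFu_n-q_n,\,x-q_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(u_n-\tau_nFq_n).\end{cases}\tag{2}$$

They differ in the choice of $u_n$. Taking $u_n=x_n$ gives weak convergence. Kraikaew and Saejung (2014) obtained strong convergence by mixing $x_n$ with a fixed point of $H$, the anchor, in the manner of Halpern (1967). Thong et al. (2023) chose

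$$u_n=(1-\gamma_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\tag{3}$$

where $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\theta_n\|x_n-x_{n-1}\|=o(\gamma_n)$. They proved strong convergence to the minimum-norm solution when $F$ is pseudomonotone and $\|F(\cdot)\|$ is weakly lower semicontinuous. To obtain a linear rate for strongly pseudomonotone $F$, they passed to a second algorithm without the factor $1-\gamma_n$.

Three questions arise. Which choices of $u_n$ give strong convergence? Which give the minimum-norm solution? Can one choice do the work of both algorithms? We study them for the rule

$$u_n=\sum_{k=0}^na_{nk}x_k,\tag{4}$$

which goes back to Mann (1953). For linear averaging, the Silverman–Toeplitz theorem identifies the matrices that preserve convergence. Our aim is a counterpart for averages that are fed back through the nonlinear step (2).

For general matrices, Combettes and Pennanen (2002) gave sufficient conditions for weak convergence. Combettes and Glaudin (2017) extended them to coefficients of both signs. Linear maps are treated by Bartz et al. (2025) and by Epperlein and Wirth (2026). For a single fixed anchor, Halpern (1967) showed that $\gamma_n\to0$ and $\sum\gamma_n=\infty$ are necessary. Chidume and Chidume (2006) and Suzuki (2007) showed that these conditions suffice for averaged maps. Failure of strong convergence is known for particular processes; see Genel and Lindenstrauss (1975), Baillon (1978), Güler (1991), Hundal (2004) and, for Cesàro means of an orbit, Bauschke and Tung (2026). We know of no earlier characterization of the matrices that give strong convergence.

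We obtain one for the *admissible* matrices of Definition 2.2 that have nonzero diagonal. All nonnegative matrices with row sums at most one are admissible. So are stable schemes whose negative coefficients lie near the diagonal. For these matrices and the problems described in Conditions 1–3 below, we prove the following.

- Strong convergence on all problems holds exactly when the matrix is *anchored*, a property of the scalar recursion $\xi_{n+1}=\sum_ka_{nk}\xi_k$. The limit is then $P_S(\sum_kw_kx_k)$, with weights $w_k$ that depend only on the matrix (Theorem 3.1).
- The limit is always the minimum-norm solution exactly when the row sums tend to one and all solutions of the scalar recursion tend to zero (Theorem 3.2).
- Strong convergence on all problems forces non-summable errors on some strongly monotone problem (Theorem 4.1). Within this class, the third question therefore has a negative answer.

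The necessity statements concern prescribed coefficients. They do not cover methods whose coefficients depend on the iterates, such as that of Bauschke and Combettes (2001).

Section 2 develops the required facts about matrices. Section 3 contains the characterization and Section 4 its consequence for rates. Section 5 applies the criterion to inertial methods, moving anchors and Hausdorff means.

## 2 Preliminaries

**Definition 2.1** An operator $F:H\to H$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in H$. Following Thong et al. (2023), it has the *$*$-property* on $C$ if $\|Fx\|\le\liminf_n\|Fx_n\|$ whenever $C\ni x_n\rightharpoonup x$.

**Lemma 2.1** (Cottle and Yao (1992)) *If $F$ is continuous and pseudomonotone, then $x\in C$ solves (1) if and only if $\langle Fy,y-x\rangle\ge0$ for all $y\in C$. In particular, $S$ is closed and convex.*

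**Lemma 2.2** (Kirszbraun's theorem; see Valentine (1945)) *A Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

Let $A=(a_{nk})_{0\le k\le n}$ be a real triangular matrix. We add a column, indexed by $-1$, so that every row sums to one:

$$a_{n,-1}:=\gamma_n:=1-\sum_{k=0}^na_{nk}.$$

Sums over $k$ start at $-1$ unless stated otherwise. With any sequence $(x_k)_{k\ge-1}$ we associate

$$u_n=\sum_{k\le n}a_{nk}x_k,\qquad r_n=x_{n+1}-u_n\qquad(n\ge0).\tag{5}$$

Rule (4) is the case $x_{-1}=0$.

For $0\le m\le n$ and $-1\le k\le m$, define numbers $\omega^m_{nk}$ and $h_{nm}$ by downward induction on $m$:

$$\omega^n_{nk}=a_{nk},\qquad h_{nm}=\omega^{m+1}_{n,m+1},\qquad \omega^m_{nk}=\omega^{m+1}_{nk}+h_{nm}a_{mk}\quad(m<n).$$

Put $h_{nj}=0$ for $j\ge n$. Then

$$\omega^m_{nk}=a_{nk}+\sum_{j\ge m}h_{nj}a_{jk},\qquad \sum_{k\le m}\omega^m_{nk}=1.\tag{6}$$

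Substituting $x_{j+1}=u_j+r_j$ into (5) for $j=n-1,\dots,m$ gives

$$u_n=\sum_{k\le m}\omega^m_{nk}x_k+\sum_{j\ge m}h_{nj}r_j.\tag{7}$$

Thus $\omega^m_{nk}$ is the weight of $x_k$ in $u_n$ when only averaging takes place from time $m$ on.

**Definition 2.2** Let $c\ge0$. The matrix $A$ is *$c$-admissible* if the following hold.

**(A1)** There is an integer $d\ge1$ such that $a_{nk}\ge0$ whenever $-1\le k\le n-d$.

**(A2)** If points $z,x_{-1},\dots,x_n$ of a Hilbert space satisfy $x_{-1}=x_0=0$ and
$$\|x_{j+1}-z\|^2+c\|r_j\|^2\le\|u_j-z\|^2\qquad(0\le j<n),$$
then $\|u_n-z\|\le\|z\|$.

Condition (A2) says that if every step moves toward $z$, then no $u_n$ is farther from $z$ than the starting point. By convexity of balls, every nonnegative matrix with all $\gamma_n\ge0$ is $0$-admissible. Example 1 gives admissible matrices with negative entries.

**Lemma 2.3** *Let $A$ be $c$-admissible.*

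(i) *Every sequence in $H$ with $x_{-1}=x_0=0$ satisfies*
$$\|u_n\|^2\le\sum_{j\ge0}h_{nj}\big(\|x_{j+1}\|^2-\|u_j\|^2+c\|r_j\|^2\big).\tag{8}$$

(ii) $0\le h_{nj}\le1+c$.

(iii) *There is $B\ge1$ such that, for all $n\ge m\ge0$,*
$$\sum_{k\le m}\Big(|a_{nk}|+\sum_{j\ge m}h_{nj}|a_{jk}|\Big)\le B,\tag{9}$$
*and, for $n\ge m+d$ and $I\subset\{-1,\dots,m\}$,*
$$\sum_{k\in I}\sum_{j\ge m}h_{nj}|a_{jk}|\le\sum_{k\in I}\omega^m_{nk}+B\sum_{j=m}^{m+d-1}h_{nj}.\tag{10}$$
*In particular, $\sum_k|a_{nk}|\le B$ and $\sum_k|\omega^m_{nk}|\le B$.*

*Proof* (i) Let $\Delta_j$ denote the bracket in (8) and fix $\epsilon>0$. Let $(\xi_k)$ be the scalar sequence with $\xi_{-1}=\xi_0=0$ and
$$\xi_{j+1}=\bar\xi_j+\tfrac12(\Delta_j+\epsilon),\qquad \bar\xi_j:=\sum_ka_{jk}\xi_k.$$
In $H\times\mathbb R$ consider the points $(x_k,\xi_k/Z)$ and $z=(0,Z)$. For these points, the left side minus the right side of the $j$th hypothesis in (A2) equals $-\epsilon+O(Z^{-2})$. For large $Z$, (A2) therefore gives $\|u_n\|^2\le2\bar\xi_n$. By (7), $2\bar\xi_n=\sum_jh_{nj}(\Delta_j+\epsilon)$. Let $\epsilon\to0$.

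(ii) Apply (8) to the scalar sequence with $r_j=1$ and $r_i=0$ for $i\ne j$. This gives $h_{nj}^2\le(1+c)h_{nj}$.

(iii) For $n\ge k\ge1$, formula (6) with $m=k$ reads $a_{nk}=h_{n,k-1}-\sum_{j\ge k}h_{nj}a_{jk}$. By induction, $|a_{nk}|\le(1+c)(2+c)^{n-k}$. The columns $-1$ and $0$ have finitely many negative entries. Hence, by (A1), the negative entries of each row have total absolute value at most some constant $B_0$.

An entry $a_{jk}$ with $k\le m$ can be negative only if $j<m+d$. Write $|a|=a+2\max\{-a,0\}$ and use (6). Both estimates follow with $B=1+2B_0(1+d(1+c))$. ∎

**Definition 2.3** An admissible matrix is *consistent* if, for all $m\ge0$ and $-1\le k\le m$,

$$\lim_{n\to\infty}a_{nk}=0\qquad\text{and}\qquad\omega^m_k:=\lim_{n\to\infty}\omega^m_{nk}\ \text{ exists}.$$

By (6), $\omega^m_k$ is then nonnegative and nonincreasing in $m$ for $m\ge k+d$. Hence

$$w_k:=\lim_{m\to\infty}\lim_{n\to\infty}\omega^m_{nk}\ge0$$

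exists. The matrix is *anchored* if it is consistent and $w_k>0$ for some $k\ge-1$.

For a consistent matrix we put $h_j:=\lim_nh_{nj}=\omega^{j+1}_{j+1}$. The next lemma is a zero–one law for $\sum_kw_k$.

**Lemma 2.4** *If $A$ is anchored, then $\sum_kw_k=1$, $\sum_{k\le m}|\omega^m_k-w_k|\to0$ as $m\to\infty$, and $h_j\to0$.*

*Proof* Put $W=\sum_kw_k\in(0,B]$. Choose $\xi_{-1},\dots,\xi_m\in[-1,1]$ and continue by $\xi_{j+1}=\sum_ka_{jk}\xi_k$ for $j\ge m$. By (7), $|\xi_j|\le B$, and $\xi_j$ converges to a limit $\xi_\infty$ that satisfies
$$\xi_\infty=\sum_{k\le l}\omega^l_k\xi_k\qquad\text{for every }l\ge m.$$
Thus $\sum_{k\le l}\omega^l_k(\xi_k-\xi_\infty)=0$. The vectors $\omega^l$ are bounded in $\ell^1$ and $\xi_k-\xi_\infty\to0$, so letting $l\to\infty$ yields $W\xi_\infty=\sum_kw_k\xi_k$. Insert the formula for $\xi_\infty$ with $l=m$ and choose the signs of $\xi_{-1},\dots,\xi_m$ suitably. We obtain
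$$\sum_{k\le m}|W\omega^m_k-w_k|\le B\sum_{k>m}w_k\longrightarrow0.$$
Hence $Ww_k=w_k$ for all $k$, so $W=1$. The other two assertions follow. ∎

For a sequence as in (5) and $z\in H$, write

$$D_j(z):=\|u_j-z\|^2-\|x_{j+1}-z\|^2.$$

**Lemma 2.5** *Let $A$ be $c$-admissible, $\eta>0$, $M_0=c+c^2/\eta$, $m\ge0$ and $z\in H$. Let $(x_k)$ be any sequence in $H$, and let $(y_k)$ satisfy $y_{j+1}=\sum_ka_{jk}y_k$ for $j\ge m$. Put $s_j=\sum_{k\le m}a_{jk}(x_k-z-y_k)$. Then, for $n\ge m$,*

$$\begin{aligned}\|u_n-z-y_{n+1}-s_n\|^2\le\sum_{j\ge m}h_{nj}\Big[&-D_j(z)+(c+\eta)\|r_j\|^2-2\langle r_j,y_{j+1}\rangle\\&+2\langle s_j,u_j-z-y_{j+1}\rangle+M_0\|s_j\|^2\Big].\end{aligned}\tag{11}$$

*If $D_j(z)\ge(c+\eta)\|r_j\|^2$ for all $j\ge m$, then $\sup_k\|x_k-z\|\le M_1\max_{k\le m}\|x_k-z\|$, where $M_1$ depends only on $B$ and $M_0$.*

*Proof* Put $x'_k=0$ for $k\le m$ and $x'_k=x_k-z-y_k$ for $k>m$. The quantities (5) for this sequence vanish for $j<m$. For $j\ge m$ they are
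$$u'_j=u_j-z-y_{j+1}-s_j,\qquad r'_j=r_j+s_j.$$
Apply (8), expand $\|u_j'\|^2$, and use $c\|r_j+s_j\|^2\le(c+\eta)\|r_j\|^2+M_0\|s_j\|^2$. This proves (11).

For the last assertion take $y=0$, $R=\max_{k\le m}\|x_k-z\|$ and $N=\max_{m\le j\le n}\|u_j-z\|$. By (9), both $\|s_j\|$ and $\sum_{j\ge m}h_{nj}\|s_j\|$ are at most $BR$. Hence $N\le BR+(2BRN+M_0B^2R^2)^{1/2}$, which bounds $N$ by a multiple of $R$. Finally, $\|x_{j+1}-z\|\le\|u_j-z\|$ for $j\ge m$. ∎

## 3 Main results

We call $VI(C,F)$ a *problem* if it satisfies the first three of the following conditions. The fourth concerns the method.

**Condition 1** $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

**Condition 2** $F:H\to H$ is $L$-Lipschitz continuous for some $L>0$. Either $F$ is monotone, or $F$ is pseudomonotone on $H$ and has the $*$-property on $C$.

**Condition 3** $S\ne\emptyset$.

**Condition 4** $\mu\in(0,1)$, the matrix $A$ is $c$-admissible for some $c<(1-\mu)/2$, and $a_{nn}\ne0$ for $n\ge1$.

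**Algorithm 3.1**

*Initialization.* Fix $\tau_0>0$ and a summable sequence $\alpha_n\ge0$. Choose $x_0\in H$ and put $x_{-1}=0$.

*Step 1.* Compute $u_n=\sum_{k=0}^na_{nk}x_k$.

*Step 2.* Compute $q_n$ and $x_{n+1}$ by (2).

*Step 3.* With $\pi_n=\langle Fu_n-Fq_n,x_{n+1}-q_n\rangle$, put

$$\tau_{n+1}=\begin{cases}\min\Big\{\mu\dfrac{\|u_n-q_n\|^2+\|x_{n+1}-q_n\|^2}{2\pi_n},\ \tau_n+\alpha_n\Big\}&\text{if }\pi_n>0,\\ \tau_n+\alpha_n&\text{otherwise.}\end{cases}\tag{12}$$

Increase $n$ by one and return to Step 1.

**Remark 3.1** Rule (12) is the one used by Thong et al. (2023), following Liu and Yang (2020). The next lemma is essentially contained in their analysis. We include a proof to show that it does not depend on how $u_n$ is formed.

**Lemma 3.1** *Assume Conditions 1–3, and apply Steps 2 and 3 to an arbitrary sequence $(u_n)$.*

(i) *$\tau_n$ converges to a positive limit, and for $z\in S$,*
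$$\|x_{n+1}-z\|^2\le\|u_n-z\|^2-\Big(1-\frac{\mu\tau_n}{\tau_{n+1}}\Big)\big(\|u_n-q_n\|^2+\|x_{n+1}-q_n\|^2\big).\tag{13}$$

(ii) *If $u_n\rightharpoonup x$ and $x_{n+1}-u_n\to0$ along a subsequence, then $x\in S$.*

*Proof* (i) The first entry of the minimum in (12) is at least $\mu/L$, so $\tau_n\ge\min\{\tau_0,\mu/L\}$. Since $\tau_{n+1}\le\tau_n+\alpha_n$, the sequence converges.

As $z\in C\subset T_n$, we have
$$\|x_{n+1}-z\|^2\le\|u_n-z\|^2-\|x_{n+1}-u_n\|^2+2\tau_n\langle Fq_n,z-x_{n+1}\rangle.$$
Use $\langle Fq_n,z-q_n\rangle\le0$ and $x_{n+1}\in T_n$. The right side is then at most
$$\|u_n-z\|^2-\|u_n-q_n\|^2-\|x_{n+1}-q_n\|^2+2\tau_n\pi_n,$$
and (12) gives (13).

(ii) We work along the subsequence. By (13), $u_n-q_n\to0$, so $q_n\rightharpoonup x\in C$. For $y\in C$, the definition of $q_n$ gives
$$\langle Fq_n,y-q_n\rangle\ge-\delta_n,\qquad\delta_n:=(L+1/\tau_n)\|u_n-q_n\|\,\|y-q_n\|\to0.$$
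If $F$ is monotone, this implies $\langle Fy,y-x\rangle\ge0$.

In the other case we may assume $Fx\ne0$, since otherwise $x\in S$. Then $\liminf\|Fq_n\|>0$, so $y_n:=y+\delta_nFq_n/\|Fq_n\|^2\to y$. From $\langle Fq_n,y_n-q_n\rangle\ge0$ we get $\langle Fy_n,y_n-q_n\rangle\ge0$, and again $\langle Fy,y-x\rangle\ge0$. Lemma 2.1 completes the proof. ∎

**Theorem 3.1** *Under Condition 4 the following are equivalent.*

(a) *For every problem and every $x_0$, the sequence $(x_n)$ of Algorithm 3.1 converges strongly to a solution.*

(b) *The same holds for every problem with $C=H=\ell^2$ and $F$ monotone, and every $x_0$.*

(c) *$A$ is anchored.*

*In this case*
$$x_n\to P_S(v),\qquad v=\sum_{k\ge0}w_kx_k.$$
*Under (c), this conclusion remains true if Steps 2 and 3 are applied to $u_n+e_n$ instead of $u_n$, where $\|e_n\|\le\epsilon_n|\gamma_n|+\delta_n$ with $0\le\epsilon_n\to0$ and summable $\delta_n\ge0$.*

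*Proof* Clearly (a) implies (b). Fix $\eta>0$ with $c+3\eta<(1-\mu)/2$. We divide the remaining implications into five claims.

**Sufficiency of (c).** We include the perturbations and put $\rho_n=\|e_n\|$. Then $\rho_n\to0$, and Lemma 2.3 gives

$$\sup_n\sum_{j\ge m}h_{nj}\rho_j\le B\sup_{j\ge m}\epsilon_j+(1+c)\sum_{j\ge m}\delta_j\longrightarrow0\qquad(m\to\infty).\tag{14}$$

For large $j$, (13) gives $\|u_j+e_j-z\|^2-\|x_{j+1}-z\|^2\ge(c+3\eta)\|r_j-e_j\|^2$. Hence there is $n_0$ such that

$$D_j(z)\ge(c+2\eta)\|r_j\|^2-\rho_j\big(1+2\|u_j-z\|\big)\qquad(j\ge n_0,\ z\in S).\tag{15}$$

**Claim 1.** *The sequences $(u_n)$ and $(x_n)$ are bounded. For every finite-dimensional subspace $E$ of $\operatorname{span}(S-S)$,*

$$\sup_n\sum_jh_{nj}\|P_Er_j\|<\infty.\tag{16}$$

Fix $z\in S$. For $j\ge n_0$ put
$$\widetilde D_j=D_j(z)-(c+\eta)\|r_j\|^2+\rho_j(1+2\|u_j-z\|)\ \ge\ \eta\|r_j\|^2.$$
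Apply (11) with $y=0$ and $m=n_0$. By (9) and (14), $(s_n)$ is bounded and there is a constant $M_z$ with
$$\|u_n-z-s_n\|^2+\sum_{j\ge n_0}h_{nj}\widetilde D_j\le M_z\Big(1+\max_{n_0\le j\le n}\|u_j-z\|\Big).$$
It follows that $(u_n)$ is bounded, and then so is $(x_n)$ by (15).

The sums $\sum_{j\ge n_0}h_{nj}\widetilde D_j$ are therefore bounded in $n$. So are $\sum_jh_{nj}\|r_j\|^2$ and $\sum_jh_{nj}|D_j(z)|$. Since $2\langle r_j,z-z'\rangle=D_j(z)-D_j(z')$, we obtain (16).

**Claim 2.** *$x_n\to z:=P_S(v)$.*

Put $v_m=\sum_{k\le m}\omega^m_kx_k$. By Lemma 2.4, $v_m\to v$. Let $R>0$ bound $\|u_j-z\|$, and let $Y$ be the closure of $\operatorname{span}(S-S)$.

Fix $\epsilon\in(0,1)$ and choose $K\ge0$ with $\sum_{k>K}w_k<\epsilon$. Then choose a finite-dimensional subspace $E\subset\operatorname{span}(S-S)$ such that $\|(P_Y-P_E)(x_k-v)\|\le\epsilon$ for $k\le K$. Below, $M$ denotes constants independent of $\epsilon,K,E,m,j$ and $n$. Define
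$$b_k=(v-z)+(I-P_E)(x_k-v),\qquad g_j=\sum_{k\le K}|a_{jk}|.$$
For $x\in S$ we have $\langle v-z,x-z\rangle\le0$ and $x-z\in Y$. Hence $\langle b_k,x-z\rangle\le\epsilon\|x-z\|$ for $k\le K$.

We first show that, for all large $j$,

$$2\sum_{k\le K}a_{jk}\langle b_k,u_j-z\rangle\le4R\epsilon g_j+\eta\|r_j\|^2.\tag{17}$$

Suppose that (17) fails along a subsequence. Since $g_j\to0$, we have $r_j\to0$ along it. The entries $a_{jk}$ with $k\le K$ are eventually nonnegative. We can therefore pass to a further subsequence on which $\langle b_k,u_j-z\rangle>2R\epsilon$ for one fixed $k\le K$, and $u_j\rightharpoonup x$. Lemma 3.1(ii), applied to $u_j+e_j$, gives $x\in S$. Then $2R\epsilon\le\langle b_k,x-z\rangle\le R\epsilon$, which is impossible.

Now take $m>\max\{K,n_0\}$ so large that $\|v_m-v\|\le\epsilon$ and that both (17) and $g_j\le\epsilon$ hold for all $j\ge m$. In Lemma 2.5 choose
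$$y_k=P_E(x_k-v_m)\qquad(k\le m).$$
By (7), $y_{j+1}=\sum_{k\le m}\omega^m_{jk}y_k$ for $j\ge m$. Thus $y_j\in E$, $\|y_j\|\le M$ and $y_j\to0$.

Put $g'_j=\sum_{K<k\le m}|a_{jk}|$. Since $x_k-z-y_k=b_k+P_E(v_m-v)$, we have
$$\Big\|s_j-\sum_{k\le K}a_{jk}b_k\Big\|\le\epsilon g_j+Mg'_j,\qquad\|s_j\|\le M(g_j+g'_j).$$
By these bounds, (15) and (17), the square bracket in (11) is at most
$$M\big(\epsilon g_j+g'_j+\rho_j+\kappa_j\|y_{j+1}\|\big),\qquad\kappa_j:=g_j+\|P_Er_j\|.$$

The numbers $\kappa_j$ do not depend on $m$, and $\sup_n\sum_{j\ge K}h_{nj}\kappa_j<\infty$ by (9) and (16). Fatou's lemma gives $\sum_{j\ge K}h_j\kappa_j<\infty$. Since $y_j\to0$, we also get
$$\limsup_n\sum_{j\ge m}h_{nj}\kappa_j\|y_{j+1}\|\le M\sum_{j\ge m}h_j\kappa_j.$$
Moreover, $s_n\to0$ by consistency. Letting $n\to\infty$ in (11) and using (9) and (10), we find
$$\limsup_n\|u_n-z\|^2\le M\Big(\epsilon+\sum_{K<k\le m}|\omega^m_k|+\sum_{j=m}^{m+d-1}h_j+\sup_n\sum_{j\ge m}h_{nj}\rho_j+\sum_{j\ge m}h_j\kappa_j\Big).$$
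Let $m\to\infty$. By Lemma 2.4 and (14), the left side is at most $2M\epsilon$. Hence $u_n\to z$, and (15) gives $x_n\to z$.

**Necessity of (c).** Assume (b) and fix $L=\mu/(\tau_0+\sum\alpha_n)$. For $C=H$ and any $L$-Lipschitz operator $F$, Steps 2 and 3 reduce to

$$q_n=u_n-\tau_nFu_n,\qquad x_{n+1}=u_n-\tau_nFq_n,\qquad\tau_{n+1}=\tau_n+\alpha_n.\tag{18}$$

In particular, the step sizes do not depend on $F$, and $\tau_nL<1$. We may replace $\ell^2$ by any separable infinite-dimensional Hilbert space.

Let $\beta\in\{0,L/2\}$ and $t^*\in\mathbb R$. A *scalar run* is a real sequence with $\xi_{-1}=0$ and arbitrary $\xi_0,\dots,\xi_m$, continued for $n\ge m$ by (4) and (18) with the operator $t\mapsto\beta(t-t^*)$. Writing $\bar\xi_n=\sum_ka_{nk}\xi_k$, this means

$$\xi_{n+1}-t^*=(1-\tau_n\beta+\tau_n^2\beta^2)(\bar\xi_n-t^*)\qquad(n\ge m).\tag{19}$$

The factor lies in $[3/4,1]$, so $D_n(t^*)\ge r_n^2$. Lemma 2.5 gives

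$$\sup_k|\xi_k-t^*|\le M_1\max_{k\le m}|\xi_k-t^*|.\tag{20}$$

**Claim 3.** *For every scalar run there are $\epsilon>0$, a separable infinite-dimensional Hilbert space $H_0$, a point $z^0\in H_0$ and a monotone $L$-Lipschitz operator $F$ on $H_0\times\mathbb R$ with the following properties. The point $(z^0,\epsilon t^*)$ is a zero of $F$. Algorithm 3.1, started at $(0,\epsilon\xi_0)$, generates points $(x^0_n,\epsilon\xi_n)$ with $x_n^0\to z^0$. If $\beta=L/2$, then $F$ is strongly monotone.*

Let $H_0$ be the space of square integrable real functions of $\sigma\in[L/3,2L/3]$. Let $z^0\equiv1$ and $(F_0x)(\sigma)=\sigma(x(\sigma)-1)$. Denote by $x^0_n,u^0_n,q^0_n$ the points generated for $F_0$ from $x^0_0=0$.

Since $a_{nn}\ne0$, the functions $u^0_n-z^0$ and $q^0_n-z^0$ are nonzero polynomials of degrees exactly $2n$ and $2n+1$. By (b), $x^0_n\to z^0$. From (18), $\|q^0_n-z^0\|\le\|u^0_n-z^0\|\le\frac43\|x^0_{n+1}-z^0\|$. Thus the points $u^0_n,q^0_n$ are distinct isolated points of the set
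$$Q=\{z^0\}\cup\{u^0_n,q^0_n:n\ge0\}.$$

To each $p\in Q$ we assign two real numbers $t(p)$ and $\phi(p)$, as follows.

- For $n<m$, put $t(u^0_n)=t(q^0_n)=\bar\xi_n$, $\phi(u^0_n)=0$ and $\phi(q^0_n)=(\bar\xi_n-\xi_{n+1})/\tau_n$. Call these $2m$ points exceptional.
- For $n\ge m$, put $t(u^0_n)=\bar\xi_n$ and $t(q^0_n)=\bar\xi_n-\tau_n\beta(\bar\xi_n-t^*)$. Put $t(z^0)=t^*$. At all these points let $\phi(p)=\beta(t(p)-t^*)$.

Both functions are bounded by (20). On the points $(p,\epsilon t(p))$ define
$$F(p,\epsilon t(p))=(F_0p,\epsilon\phi(p)),\qquad G=F-\tfrac L2I.$$

The map $F_0-\frac L2I$ is $(L/6)$-Lipschitz. Between two non-exceptional points, $G$ therefore has Lipschitz constant at most $\max\{L/6,\,L/2-\beta\}$. If one of two distinct points $p,p'$ is exceptional, then $\|p-p'\|$ is bounded below by a positive constant. The corresponding values of $G$ differ by at most $\frac L6\|p-p'\|+O(\epsilon)$, which is at most $\frac L3\|p-p'\|$ for small $\epsilon$.

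So $G$ is $(L/2)$-Lipschitz, and $(L/3)$-Lipschitz if $\beta=L/2$. Extend it by Lemma 2.2 and put $F=G+\frac L2I$. This operator has the stated monotonicity and Lipschitz properties. Induction in (18) shows that it generates the stated sequence.

**Claim 4.** *$A$ is consistent.*

Take $\beta=t^*=0$. By Claim 3 and (b), $\xi_{n+1}=\sum_{k=0}^m\omega^m_{nk}\xi_k$ converges for all $\xi_0,\dots,\xi_m$. Hence $\omega^m_k$ exists for $k\ge0$, and for $k=-1$ by (6).

Next take $\beta=L/2$, $t^*=-1$ and $\xi_k=0$ for $k\le m$. Put $\zeta_k=\xi_k+1$. The operator of Claim 3 now has a unique zero. By (b), (19) and (20),

$$\zeta_k=1\ \ (k\le m),\qquad|\zeta_k|\le M_1,\qquad\zeta_k\to0,\qquad\sum_ka_{nk}\zeta_k\to0.\tag{21}$$

Let $(a_k)$ be the pointwise limit of any pointwise convergent subsequence of the rows of $A$. It is nonnegative and summable, and (21) gives $\sum_ka_k\zeta_k=0$. Thus $\sum_{k\le m}a_k\le M_1\sum_{k>m}a_k$ for every $m$. This forces all $a_k=0$, so $a_{nk}\to0$ for every $k$.

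**Claim 5.** *If $A$ is consistent and all $w_k=0$, then (b) fails for $x_0=0$ and the gradient $F$ of a smooth convex function.*

The idea of moving slowly along a weakly null curve on a sphere comes from the examples of Genel and Lindenstrauss (1975), Baillon (1978) and Hundal (2004). Here the iterates cannot be computed, so we follow the averages $v_m=\sum_{k\le m}\omega^m_kx_k$ instead. By (7),

$$v_0=0,\qquad v_{m+1}-v_m=h_mr_m=-h_m\tau_mFq_m.\tag{22}$$

The matrix $(\omega^m_k)$ has row sums one, rows bounded in $\ell^1$ and null columns. Hence $v_m\to\lim x_n$ whenever $(x_n)$ converges strongly.

Let $(\mathbf e_i)_{i\ge1}$ be the standard basis of $\ell^2$. Divide the quarter circle from $\mathbf e_i$ to $\mathbf e_{i+1}$ into $2^i$ equal arcs. List the initial points of all these arcs in order as $p_0=\mathbf e_1,p_1,p_2,\dots$. Let $\varphi_j$ be the length of the arc starting at $p_j$, and let $t_j$ be its unit forward tangent at $p_j$. Then
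$$p_{j+1}=\cos\varphi_j\,p_j+\sin\varphi_j\,t_j,\qquad p_j\rightharpoonup0,\qquad\sum_j\varphi_j^2<\infty.$$
A tangent $-\sin\psi\,\mathbf e_i+\cos\psi\,\mathbf e_{i+1}$ has nonnegative inner product with all later points of the curve. Therefore $\langle t_j,p_J\rangle\ge0$ for $j\le J$. The numbers $c_J=\frac12\prod_{j<J}\cos\varphi_j$ decrease to a positive limit.

For a nonnegative sequence $\lambda=(\lambda_j)$ with $\sum\lambda_j\le L$, put
$$f_\lambda(x)=\frac12\sum_j\lambda_j\min\{0,\langle t_j,x+p_0\rangle\}^2.$$
This function is convex, and $F_\lambda=\nabla f_\lambda$ is $L$-Lipschitz and vanishes at $-p_0$. Every value of $-F_\lambda$ is a nonnegative combination of the $t_j$ with $\lambda_j>0$. Let $V_m(\lambda)=v_m+p_0$ for the run with $F_\lambda$. For fixed $m$, this point depends continuously on $\lambda\in\ell^1$.

Suppose that each of these runs converges strongly to a zero of $F_\lambda$. Then $V_m(\lambda)\to V(\lambda)$, where $\langle V(\lambda),t_j\rangle\ge0$ whenever $\lambda_j>0$.

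We choose $\lambda_0,\lambda_1,\dots>0$ inductively so that $\lambda^J=(\lambda_0,\dots,\lambda_J,0,\dots)$ satisfies
$$\langle V(\lambda^J),p_J\rangle>c_J.$$
By (22), $\langle V_m(\lambda^J),p_J\rangle$ is nondecreasing in $m$. Hence $\lambda_0=L/2$ works for $J=0$. Given $\lambda^J$, we have
$$\langle V(\lambda^J),p_{J+1}\rangle\ge\cos\varphi_J\,\langle V(\lambda^J),p_J\rangle>c_{J+1}.$$
There are therefore $m_J\ge J$ and $\sigma_J>0$ such that

$$\langle V_{m_J}(\lambda),p_{J+1}\rangle>c_{J+1}\qquad\text{whenever }\|\lambda-\lambda^J\|_1\le\sigma_J.\tag{23}$$

Put $\lambda_{J+1}=2^{-J-2}\min\{L,\sigma_0,\dots,\sigma_J\}$. Then (23) applies to $\lambda^{J+1}$, and monotonicity in $m$ completes the induction.

The full sequence $\lambda$ has $\sum\lambda_j\le L$ and satisfies (23) for every $J$. But $V_{m_J}(\lambda)$ converges strongly and $p_{J+1}\rightharpoonup0$, so the left side of (23) tends to zero. This contradiction proves Claim 5.

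Claims 4 and 5 show that (b) implies (c). ∎

**Theorem 3.2** *Under Condition 4 the following are equivalent.*

(a) *For every problem and every $x_0$, Algorithm 3.1 converges strongly to $P_S(0)$.*

(b) *The same holds for every problem with $C=H=\ell^2$ and $F$ monotone, and every $x_0$.*

(c) *$\sum_{k=0}^na_{nk}\to1$, and every real sequence satisfying $\xi_{n+1}=\sum_{k=0}^na_{nk}\xi_k$ for all large $n$ tends to zero.*

*Proof* Assume (c). Then $\gamma_n\to0$ and $\omega^m_{nk}\to0$ for $0\le k\le m$. For $n\ge m\ge k+d$, (6) gives $0\le a_{nk}\le\omega^m_{nk}$, so $A$ is consistent. Moreover, $w_{-1}=1$ and $w_k=0$ for $k\ge0$. Theorem 3.1 applies with $v=0$ and gives (a), which implies (b).

Assume (b). By Theorem 3.1, $\gamma_n\to0$. A sequence as in (c) is a scalar run with $\beta=t^*=0$. For the operator of Claim 3, the limit $(z^0,\epsilon\lim\xi_n)$ has least norm among the zeros, and $(z^0,0)$ is a zero. Hence $\lim\xi_n=0$. ∎

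The same argument applies to Mann's original iteration.

**Corollary 3.1** *Let $A$ be $c$-admissible with $c<1$, and let $a_{nn}\ne0$ for $n\ge1$. The iteration $x_{n+1}=T(\sum_{k=0}^na_{nk}x_k)$ converges strongly to a fixed point, for every $x_0$ and every firmly nonexpansive $T:\ell^2\to\ell^2$ that has one, if and only if $A$ is anchored.*

*Proof* Take $S=\operatorname{Fix}T$ and $\eta>0$ with $c+3\eta<1$. Claims 1 and 2 use the step only through (15) and Lemma 3.1(ii). These now follow from firm nonexpansiveness and the demiclosedness of $I-T$.

For necessity take $L=1$ and replace (18) by $x_{n+1}=u_n-Fu_n$. The factor in (19) becomes $1-\beta$. In Claim 3, omit the points $q_n^0$ and put $\phi(u^0_n)=\bar\xi_n-\xi_{n+1}$ for $n<m$. Now $u^0_n-z^0$ has degree $n$ and norm at most $3\|x^0_{n+1}-z^0\|$.

The resulting map $T=I-F=\frac12I-G$ is firmly nonexpansive. So is $I-F_\lambda$, which is a convex combination of projections onto convex sets. Claims 4 and 5 are otherwise unchanged. ∎

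**Remark 3.2** The construction in Claim 5 also applies to $u_n=x_n+\theta_n(x_n-x_{n-1})$ with any prescribed $\theta_n\ge0$, whether or not the matrix is admissible. Each increment of $(x_n)$ is then a nonnegative combination of values of $-F$, so one can use $x_m$ in place of $v_m$. Thus no choice of such inertial parameters alone gives strong convergence for all smooth convex functions that have a minimizer.

## 4 Convergence Rate

We now show that a matrix satisfying Condition 4 cannot combine strong convergence on all monotone problems with linear convergence on all strongly monotone ones.

**Theorem 4.1** *Assume Condition 4 and the equivalent statements of Theorem 3.1. There is a strongly monotone Lipschitz operator on $C=H=\ell^2$, with zero $z$, for which Algorithm 3.1 started at $x_0=0$ satisfies*
$$\sum_n\|x_n-z\|=\infty.$$
*In particular, the convergence is not R-linear, and the error is not $O(n^{-p})$ for any $p>1$.*

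*Proof* By Lemma 2.4 we can choose $m$ with $\sum_{k\le m}w_k>M_1\sum_{k>m}w_k$. The sequence $\zeta$ in (21) then satisfies $\sum_kw_k\zeta_k>0$. By Claim 3, $\epsilon\zeta_n$ is a coordinate of $x_n-z$ for a strongly monotone problem started at zero.

Suppose that $\sum|\zeta_n|<\infty$. By (19), the residuals $r_j$ of $\zeta$ are summable as well. Apply (7) to $\zeta$ at a level $l$ and let $n\to\infty$. By (21) and Lemma 2.3(ii),
$$\Big|\sum_{k\le l}\omega^l_k\zeta_k\Big|\le(1+c)\sum_{j\ge l}|r_j|.$$
Letting $l\to\infty$ and using Lemma 2.4 gives $\sum_kw_k\zeta_k=0$, a contradiction. ∎

**Remark 4.1** Summability is the correct threshold. Let $F$ be strongly pseudomonotone and Lipschitz, with solution $z$. The argument in Theorem 4.2 of Thong et al. (2023) gives $\|x_{n+1}-z\|\le\varrho\|u_n-z\|$ for large $n$, with $\varrho<1$. For $u_n=(1-\gamma_n)x_n$ this yields
$$\|x_{n+1}-z\|\le\varrho\|x_n-z\|+\gamma_n\|z\|.$$
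So for any non-summable null sequence $\gamma_n\in(0,1)$ with $\gamma_{n+1}/\gamma_n\to1$, this anchored method has error $O(\gamma_n)$.

## 5 Illustrations

**Example 1** (Inertial methods) Let $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. The rule $u_n=(1-\gamma_n)x_n$ satisfies Theorem 3.2(c). The inertial term in (3) is a perturbation allowed by Theorem 3.1. This recovers the strong convergence theorem of Thong et al. (2023).

Their second algorithm uses $u_n=y_n+\theta(y_n-y_{n-1})$ and $y_{n+1}=(1-\gamma)y_n+\gamma x_{n+1}$, with $0\le\theta<1$ and $0<\gamma<1/2$. Since
$$u_{n+1}=(1-\gamma(1+\theta))y_n+\gamma(1+\theta)x_{n+1},$$
it is given by a nonnegative matrix when its two starting points coincide. The columns of this matrix are summable, so by (6) it is not anchored. The algorithm therefore fails to converge strongly to a solution on some monotone problem.

Now consider (3) with a constant $\theta_n=\theta\in[0,1)$, and impose no condition on $\theta\|x_n-x_{n-1}\|$. We show that it converges strongly to $P_S(0)$ on every problem if
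$$\theta(1+\theta)<\tfrac12(1-\mu)(1-\theta)^2.$$
The stability estimate follows the pattern of Alvarez and Attouch (2001).

Choose $c<(1-\mu)/2$ with $\theta(1+\theta)<c(1-\theta)^2$, and put $b=1+\theta+c(1-\theta)$. Then $\theta b<c(1-\theta)$, so there is $\kappa\in(\theta,1)$ with $\kappa b<c(1-\theta)$. The number $\kappa'=1+\theta-\theta/\kappa$ exceeds $\kappa$. Changes in finitely many rows are allowed perturbations, so we may assume that
$$(1-\gamma_n)\kappa'\ge\kappa,\qquad(1-\gamma_n)c(1-\theta)\ge\kappa b\qquad\text{for all }n.$$

Condition (A1) holds with $d=2$. To check (A2), put
$$\psi(x)=\|x-z\|^2-\|z\|^2,\qquad d_n=x_n-x_{n-1},\qquad y_n=x_n+\theta d_n.$$
We have
$$\begin{aligned}\psi(u_n)&=(1-\gamma_n)\psi(y_n)-\gamma_n(1-\gamma_n)\|y_n\|^2,\\ \|r_n\|^2&\ge(1-\gamma_n)\|d_{n+1}-\theta d_n\|^2-\gamma_n(1-\gamma_n)\|y_n\|^2.\end{aligned}$$
Since $c\le1$, the hypothesis of (A2) gives

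$$\psi(x_{n+1})\le(1-\gamma_n)\big[\psi(y_n)+c\theta(1-\theta)\|d_n\|^2-c(1-\theta)\|d_{n+1}\|^2\big].\tag{24}$$

We prove by induction that $\psi(x_n)\le\kappa\big(\psi(x_{n-1})-b\|d_n\|^2\big)\le0$. This is clear for $n=0$. If it holds for $n$, then
$$\begin{aligned}\psi(y_n)&=(1+\theta)\psi(x_n)-\theta\psi(x_{n-1})+\theta(1+\theta)\|d_n\|^2\\&\le\kappa'\psi(x_n)-c\theta(1-\theta)\|d_n\|^2.\end{aligned}$$
Hence $\psi(u_n)\le0$, and (24) gives the assertion for $n+1$. Thus (A2) holds.

Finally, consider a solution of the scalar recursion. Put $d_n=\xi_n-\xi_{n-1}$, $p_n=\xi_n+\theta d_n/(1-\theta)$ and $y_n=p_n-\theta^2d_n/(1-\theta)$. Then
$$p_{n+1}=p_n-\frac{\gamma_ny_n}{1-\theta},\qquad d_{n+1}=\theta d_n-\gamma_ny_n.$$
Expanding the squares and applying Young's inequality to the terms $O(\gamma_n|p_nd_n|)$ gives $p_{n+1}^2+d_{n+1}^2\le(1-\gamma_n)(p_n^2+d_n^2)$ for large $n$. So $\xi_n\to0$, and Theorem 3.2 applies.

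**Example 2** (Moving anchors) Let $p_0>0$, $p_k\ge0$, $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Consider
$$u_n=(1-\lambda_n)x_n+\lambda_n\frac{p_0x_0+\dots+p_nx_n}{p_0+\dots+p_n}.$$
*This method converges strongly on all problems if and only if $P:=\sum p_k<\infty$.*

Suppose $P<\infty$. Every solution of the scalar recursion is bounded, so its weighted means converge. The solution itself then converges to $\sum p_k\xi_k/P$. Hence $A$ is consistent and $\omega^m_k\ge p_k/P$. By Lemma 2.4, $w_k=p_k/P$.

Suppose $P=\infty$. By (6), $\omega^m_{nk}$ is proportional to $p_k$ for $0\le k<m$. If $A$ is consistent, then $(w_k)$ is a summable multiple of $(p_k)$, so it vanishes.

**Example 3** (Hausdorff means) Let $\nu$ be a probability measure on $(0,1]$ and
$$a_{nk}=\int\binom nk t^k(1-t)^{n-k}\,d\nu(t).$$
*Algorithm 3.1 converges strongly on all problems if and only if*
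$$\int\log(1/t)\,d\nu(t)=\infty,$$
*and the limit is then $P_S(x_0)$.*

Thus the Cesàro, Hölder and Euler means all fail. The measure $d\nu=dt/(t\log^2(e/t))$, with $x_0=0$, gives the minimum-norm solution.

For the proof, note that Condition 4 holds and $a_{nk}\to0$. The point mass at $1$ gives the identity matrix, which is not anchored, so we exclude it. Let $t_1,t_2,\dots$ be independent with law $\nu$. Consider the Markov chain with $Y_0=N=n+1$ in which $Y_j$ is binomial with parameters $Y_{j-1}-1$ and $t_j$, until it is absorbed at $0$. Then $\omega^m_{nk}$ is the probability that the chain first enters $\{0,\dots,m\}$ at $k$. This chain is a variant of the Bernoulli sieve of Gnedin (2004).

*Finite integral.* Put $\bar t=\int t\,d\nu<1$. Since $\mathbb E(Y_{j+1}\mid Y_j)\le\bar tY_j$, the expected number of visits to $(2^i,2^{i+1}]$ is at most $2/(1-\bar t)$.

If $X$ is binomial with parameters $Y-1$ and $t$, then $\mathbb E(X+1)^{-1}\le1/(Yt)$. Hence $\mathbb P(X\le k)\le(k+1)/(Yt)$. For $n\ge m=2^l\ge k$, it follows that
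$$\omega^m_{nk}\le\frac2{1-\bar t}\sum_{i\ge l}\int\min\Big\{1,\frac{k+1}{2^it}\Big\}\,d\nu(t).$$
The series converges because $\int\log(1/t)\,d\nu<\infty$. The right side thus tends to zero as $l\to\infty$, and $A$ is not anchored.

*Infinite integral.* Let $U$ be the renewal measure of the random walk with steps $\log(1/t_j)$. The renewal theorem for infinite mean (Feller (1971), Chapter XI) states that $U([x,x+1])$ is bounded and tends to zero as $x\to\infty$.

Realize the chain with $N$ particles. In round $j$, first mark one unmarked living particle, if there is one. Then let each living particle survive independently with probability $t_j$. The number of unmarked survivors is $Y_j$.

Put $\Lambda_j=Nt_1\cdots t_j$ and condition on $(t_i)$. The total number of survivors is binomial with mean $\Lambda_j$. The expected number of marked survivors is at most $\Lambda_j\sum_{i<j}\Lambda_i^{-1}$.

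Fix $m\ge1$. If $\Lambda_j\ge4m$ and $Y_j\le m$, then either at most $\Lambda_j/2$ particles survive or at least $\Lambda_j/4$ survivors are marked. The inequalities of Chebyshev and Markov give
$$\mathbb P\big(1\le Y_j\le m\mid(t_i)\big)\le\begin{cases}4\sum_{i\le j}\Lambda_i^{-1}&\text{if }\Lambda_j\ge4m,\\ \Lambda_j&\text{if }\Lambda_j<4m.\end{cases}$$

Given $t_1,\dots,t_i$ with $\Lambda_i\ge4m$, the expected number of indices $j\ge i$ with $\Lambda_j\ge4m$ is $O(1+\log\Lambda_i)$. Summing over $j$ and exchanging the order of summation, we obtain a constant $M_m$, independent of $N$, with
$$\mathbb P(\text{the chain visits }\{1,\dots,m\})\le M_m\sum_j\mathbb E\,e^{-|\log\Lambda_j|/2}=M_m\int e^{-|x-\log N|/2}\,U(dx).$$
The right side tends to zero as $N\to\infty$. Hence $\omega^m_0=1$ for every $m$, so $A$ is anchored with $w_0=1$. Theorem 3.1 gives $x_n\to P_S(x_0)$.

## References

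Alvarez F, Attouch H (2001) An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal 9:3–11

Baillon JB (1978) Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J Funct Anal 28:369–376

Bartz S, Bauschke HH, Gao Y (2025) Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817

Bauschke HH, Combettes PL (2001) A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math Oper Res 26:248–264

Bauschke HH, Tung TT (2026) Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491

Censor Y, Gibali A, Reich S (2011) The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl 148:318–335

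Chidume CE, Chidume CO (2006) Iterative approximation of fixed points of nonexpansive mappings. J Math Anal Appl 318:288–295

Combettes PL, Glaudin LE (2017) Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. SIAM J Optim 27:2356–2380

Combettes PL, Pennanen T (2002) Generalized Mann iterates for constructing fixed points in Hilbert spaces. J Math Anal Appl 275:521–536

Cottle RW, Yao JC (1992) Pseudo-monotone complementarity problems in Hilbert space. J Optim Theory Appl 75:281–295

Epperlein J, Wirth F (2026) Moving-average iteration of linear maps. arXiv:2609.21442

Feller W (1971) An introduction to probability theory and its applications, vol II, 2nd edn. Wiley, New York

Genel A, Lindenstrauss J (1975) An example concerning fixed points. Israel J Math 22:81–86

Gnedin AV (2004) The Bernoulli sieve. Bernoulli 10:79–96

Güler O (1991) On the convergence of the proximal point algorithm for convex minimization. SIAM J Control Optim 29:403–419

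Halpern B (1967) Fixed points of nonexpanding maps. Bull Amer Math Soc 73:957–961

Hundal HS (2004) An alternating projection that does not converge in norm. Nonlinear Anal 57:35–61

Korpelevich GM (1976) The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody 12:747–756

Kraikaew R, Saejung S (2014) Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. J Optim Theory Appl 163:399–412

Liu H, Yang J (2020) Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput Optim Appl 77:491–508

Mann WR (1953) Mean value methods in iteration. Proc Amer Math Soc 4:506–510

Suzuki T (2007) A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc Amer Math Soc 135:99–106

Thong DV, Anh PK, Dung VT, Linh DTM (2023) A novel method for finding minimum-norm solutions to pseudomonotone variational inequalities. Netw Spat Econ 23:39–64

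Valentine FA (1945) A Lipschitz condition preserving extension for a vector function. Amer J Math 67:83–93
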